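# The Price of a Resolution-Independent Combiner in Hardware-Limited Task-Based Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hardware-limited task-based quantizer feeds $P$ scalar analog-to-digital converters (ADCs) through a linear analog combiner. The combiner of Bernardo, Zhu, Eldar and Evans need not be redesigned when the ADC resolution changes. We determine the worst-case cost of this property up to logarithmic factors. We assume that the task and the measurements are jointly Gaussian, that there are at least $P$ measurements, and that all ADCs have the same number of levels. The thresholds and the digital mapping, which may be nonlinear, can be retuned at each resolution, while the combiner stays fixed. For every large $P$, we exhibit a task on which every fixed combiner loses a factor $\Omega(\sqrt P/\log^2P)$ in mean squared error (MSE), at one of two resolutions, against a combiner tuned to that resolution. For every task, we construct one combiner that loses at most a factor $O(\sqrt P\log^6P)$ at all resolutions. In the same model, decorrelating combiners lose a factor $\Theta(P^2)$ in the worst case. The proofs rest on new bounds for the error covariance in terms of the singular values of the combiner.

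## I. Introduction

Many acquisition systems digitize a signal only in order to estimate parameters on which it depends. Hardware-limited task-based quantization [1] exploits this by placing an analog combiner in front of a bank of scalar ADCs. The combiner is the part of such a receiver that is hardest to change. The resolution of the ADCs, on the other hand, may be adapted during operation to save power [2].

Shlezinger, Eldar and Rodrigues [1] optimized the combiner for dithered uniform ADCs and linear recovery. Their solution involves water-filling, and it changes with the resolution. Bernardo, Zhu, Eldar and Evans [3] treated non-uniform ADCs without dither, under the restriction that the ADC inputs are uncorrelated. They obtained an exact MSE formula and stressed that their combiner is the same for all quantizers. They also conjectured that the restriction loses optimality. These observations lead to our question: how good can a combiner be if it must serve every resolution?

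Earlier results do not answer it. For Gaussian sources, the Karhunen–Loève transform is optimal at every rate among orthogonal transforms [4], but here the rows need not be orthogonal. The converse bounds of [5] concern identical odd nonlinearities followed by a linear decoder. Arbitrary arrangements of comparators were optimized numerically in [6], and nonlinear analog processing was studied in [7]. The closest question that we know appears in an information bottleneck model without scalar ADCs, where a fixed Gaussian training target can have arbitrarily large regret across rates [8].

We work with jointly Gaussian tasks and a fixed number $P$ of ADCs of equal resolution. Thresholds and digital processing are unrestricted. Our contributions are as follows.

- We bound the error covariance of every such system in terms of the singular values of its combiner. No model for the quantization noise is assumed.
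- We give a task on which every combiner loses a factor of order $\sqrt P/\log^2P$, either with one-bit ADCs or with $P$-level ADCs. The worst-case guarantee of [3] therefore cannot be improved beyond this order without giving up resolution independence.
- For every task, we construct a combiner that is within a factor of order $\sqrt P\log^6P$ of the optimum at every resolution. The corresponding factor for the combiner of [3] is of order $P^2$ in the worst case.

Section II gives the model and the basic tool. Section III states the main results, Section IV describes the combiner, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Analysis Tools

### A. Problem Setup and Model Assumptions

The task $\mathbf s\in\mathbb R^K$ and the measurement $\mathbf x\in\mathbb R^N$ are zero-mean and jointly Gaussian, with $\boldsymbol\Sigma_{\mathbf x}\succ0$ and $N\ge P\ge2$. Thus $\mathbb E[\mathbf s|\mathbf x]=\boldsymbol\Gamma\mathbf x$. A combiner $\mathbf A\in\mathbb R^{P\times N}$ with rows $\mathbf a_p^T$ produces $\mathbf y=\mathbf A\mathbf x$. The $p$-th ADC compares $y_p$ with at most $M-1$ thresholds of its own and reports the interval that contains $y_p$. Here $M\ge2$ is the number of levels per ADC, written $\tilde M$ in [3]. The estimate $\hat{\mathbf s}$ is any function of the vector $\mathbf z$ of ADC outputs.

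As in [3], we measure the quantizer-dependent MSE $\mathbb E\|\boldsymbol\Gamma\mathbf x-\hat{\mathbf s}\|^2$. After whitening and rotating, we may assume that $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and that this MSE is

$$\sum_{i=1}^N\lambda_i\,\mathbb E(x_i-\hat x_i)^2 .$$

The weights $\lambda_1\ge\dots\ge\lambda_N\ge0$ are the eigenvalues of $\boldsymbol\Sigma_{\mathbf x}^{1/2}\boldsymbol\Gamma^T\boldsymbol\Gamma\boldsymbol\Sigma_{\mathbf x}^{1/2}$, and we assume $\lambda_1>0$. In these coordinates, Restriction 1 of [3] says that the rows of $\mathbf A$ are orthogonal. The combiner $\mathbf A^\circ$ of [3] outputs $x_1,\dots,x_P$.

**Definition 1.** Let $\mathcal D(\mathbf A,M)$ be the infimum of the MSE over thresholds and digital mappings, and let $\mathcal D^*(M)=\inf_{\mathbf A}\mathcal D(\mathbf A,M)$. The *loss factor* of $\mathbf A$ is

$$L(\mathbf A)=\sup_{M\ge2}\frac{\mathcal D(\mathbf A,M)}{\mathcal D^*(M)} .$$

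The *price of resolution independence* $\mathcal L(P)$ is the supremum of $\inf_{\mathbf A}L(\mathbf A)$ over all tasks.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write

$$\sigma=\frac1M,\qquad \ell=1+\ln P,\qquad \tau_m=\sum_{i=P-m+1}^{P}\lambda_i,\qquad \lambda_{\rm tail}=\sum_{i>P}\lambda_i .$$

Let $\rho_M$ be the least MSE of an $M$-level quantizer for $\mathcal N(0,1)$. It satisfies $c\sigma^2\le\rho_M\le C\sigma^2$ [9].

### B. Analysis Techniques

For lower bounds, we may assume that every row of $\mathbf A$ has unit norm and that every ADC has at least one threshold. Let $\mathbf E=\mathbb E\,\mathrm{Cov}(\mathbf x|\mathbf z)\preceq\mathbf I$ have eigenvalues $e_1\le\dots\le e_N$.

Choose a $P$-dimensional subspace containing the rows of $\mathbf A$. The component of $\mathbf x$ orthogonal to it is independent of $\mathbf z$ and of the remaining component. Hence $e_i=1$ for $i>P$, and we may take $N=P$ when bounding $e_1,\dots,e_P$. Von Neumann's trace inequality gives

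$$\mathrm{MSE}\ge\lambda_{\rm tail}+\mathcal D_0,\qquad \mathcal D_0:=\sum_{i\le P}\lambda_ie_i. \tag{1}$$

Let $d_p$ be the distance from $y_p$ to the nearest threshold of its ADC, and put $\boldsymbol\Delta=\mathrm{diag}(d_1^2,\dots,d_P^2)$. Our basic tool treats $d_p^2$ as a random noise variance.

**Proposition 1.** *For every combiner and all thresholds,*

$$\mathbf E\succeq\tfrac18\,\mathbb E\big[(\mathbf I+\mathbf A^T\boldsymbol\Delta^{-1}\mathbf A)^{-1}\big].$$

*Proof:* See Appendix A.

The proof follows the method of weighted Bayesian Cramér–Rao bounds [10]. Its weight is the inverse Hessian of the logarithmic barrier of a quantization cell. The estimate used for the derivative of that Hessian is familiar from work on strong self-concordance [11].

We will use two elementary facts. First, bounding the Gaussian density by its maximum gives, for $w>0$,

$$\Pr(d_p<w)\le Mw,\qquad \mathbb E\frac{w^2}{w^2+d_p^2}\le2Mw. \tag{2}$$

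If $y_p$ is conditionally Gaussian with standard deviation $\beta$, the conditional version of the first bound is $Mw/\beta$. Second, for $\mathbf X,\mathbf Y\succeq0$ with $\mathbf X+\mathbf Y\succ0$,

$$\mathrm{Tr}\,\mathbf X(\mathbf X+\mathbf Y)^{-1}\ \text{ is nondecreasing in }\mathbf X\text{ and nonincreasing in }\mathbf Y. \tag{3}$$

This holds because the trace also equals $P-\mathrm{Tr}\,\mathbf Y(\mathbf X+\mathbf Y)^{-1}$.

## III. Main Results

Let $\mu_1\le\dots\le\mu_P$ be the eigenvalues of the input correlation matrix $\mathbf R=\mathbf A\mathbf A^T$. We read $1/0$ as $\infty$. The next two propositions hold for all thresholds. The first shows that small eigenvalues of $\mathbf R$ force a large error in many directions.

**Proposition 2.** *For $1\le k\le P$,*

$$\mathcal D_0\ge c\,\tau_{\lceil k/2\rceil}\min\{1,\sigma^2/\mu_k\}.$$

*Proof:* See Appendix B.

The second shows that small eigenvalues are necessary for a very small error in any direction.

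**Proposition 3.** *Let $1\le h\le P$ be an integer, and let $g\ge1$ and $W\ge gh$. Suppose that*

- *(a) at most $gh$ eigenvalues of $\mathbf R$ are below $\sigma^2/g^2$, and*
- *(b) $k\min\{g,\mu_k^{-1/2}\}\le W$ for all $k$.*

*Then $e_h\ge c\,\sigma^2h/(W\ell^2)$.*

*Proof:* See Appendix C.

For comparison, we record the elementary answer for decorrelating combiners. It uses the standard device of *staggering*: $m$ ADCs with a common input and distinct thresholds act as one ADC with $m(M-1)+1$ levels (see, e.g., [7, Sec. III]).

**Proposition 4.** *For every task,*

$$\frac{\mathcal D(\mathbf A^\circ,M)}{\mathcal D^*(M)}\le\frac{\rho_M}{\rho_{P(M-1)+1}}=\Theta(P^2).$$

*If $\lambda_2=0$, every combiner obeying Restriction 1 loses at least this factor.*

*Proof:* Fix a unit vector $\mathbf f$ and reveal the component of $\mathbf x$ orthogonal to it. On the remaining line, $\mathbf z$ takes at most $P(M-1)+1$ values. Hence $e_1\ge\rho_{P(M-1)+1}$. The upper bound follows from (1) and $\mathcal D(\mathbf A^\circ,M)=\rho_M\sum_{i\le P}\lambda_i+\lambda_{\rm tail}$.

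Under Restriction 1, the ADC inputs are independent, so $\mathbf E\succeq\rho_M\mathbf I$. If $\lambda_2=0$, staggering all ADCs on $x_1$ attains $\lambda_1\rho_{P(M-1)+1}$. ∎

We now state the two main theorems.

**Theorem 1.** *For every sufficiently large $P$, there is a task with $K=N=P$ such that every combiner $\mathbf A$ satisfies*

$$\max_{M\in\{2,P\}}\frac{\mathcal D(\mathbf A,M)}{\mathcal D^*(M)}\ge\frac{c\sqrt P}{\ell^2}.$$

*Proof:* See Appendix D.

**Theorem 2.** *For every task in the model of Section II, there is a combiner $\mathbf A^\sharp$ such that*

$$\mathcal D(\mathbf A^\sharp,M)\le C\sqrt P\,\ell^6\,\mathcal D^*(M)\qquad\text{for all }M\ge2.$$

*Proof:* See Section IV.

**Corollary 1.** $\mathcal L(P)=P^{1/2+o(1)}$.

Theorem 1 comes from a conflict between two uses of the same rows. Its task has one dominant coordinate and many weak ones. With one-bit ADCs, the best plan is to ignore the weak coordinates and stagger all thresholds on the dominant one. At high resolution, most weak coordinates must be recovered, so most rows must be separated by angles of order at least $P^{-1/2}$. This separation blurs the staggered thresholds and raises the one-bit error from order $P^{-2}$ to roughly $P^{-3/2}$.

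Our model is wider than that of [3], which uses Lloyd–Max ADCs and linear recovery. Theorem 1 gives the fixed combiner the full freedom of this model, while the two tuned receivers that beat it need only linear recovery. Theorem 2 uses thresholds other than those of Lloyd–Max, and a nonlinear digital mapping. Both theorems remain true for the total MSE, because the task in Theorem 1 is a function of $\mathbf x$.

## IV. Design of a Resolution-Independent Combiner

For bounded $P$, Theorem 2 follows from Proposition 4. We therefore assume that $P$ exceeds a suitable absolute constant.

### A. Assigning Weak Coordinates to Strong Ones

Call $x_j$ *strong* if $j\le j_0:=\lfloor P^{3/4}\rfloor$. Call $x_{P+1-i}$ *weak* if $1\le i\le P/2$.

Let $q_j$ be the power of two in $[j\ell,2j\ell)$. Then $\sum_{j\le j_0}1/q_j\le1$. By Kraft's inequality there are pairwise disjoint residue classes, one modulo each $q_j$: read the words of a prefix code as least significant bits. The *list* of $x_j$ consists of the weak coordinates whose index $i$ lies in the $j$-th class, in order of increasing $i$.

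Fix $j$ and write $\lambda=\lambda_j$ and $q=q_j$. Define

$$b=\Big\lfloor\frac P{4q}\Big\rfloor,\qquad Y=2^{-10}\,\frac{P^{3/2}j}{q^2}.$$

The list has at least $2b$ members, and

$$\frac{c\,j\ell^2}{P^{3/2}}\le\frac1Y\le\frac{C\,j\ell^2}{P^{3/2}},\qquad \frac1b\le\frac{C\sqrt P}{Y}. \tag{4}$$

For $2m\le b$, let $\theta(m)$ be the total weight of the first $2m$ members. The $k$-th member has index at most $kq$. Its weight is thus at most the average weight of the coordinates with indices $kq+1,\dots,(k+1)q$. Summing over $k\le2m$ gives

$$q\,\theta(m)\le\tau_{4mq}. \tag{5}$$

A pair $(n,g)$ of powers of two is *admissible* if

$$g\le n\le b/2,\qquad ng\ge Y,\qquad\text{and either }\ g=n\ \text{ or }\ \theta(n)g^2\le\lambda/Y .$$

Let $\kappa$ be the minimum of $\theta(g)/n^2$ over admissible pairs, with $\kappa=\infty$ if there are none. None of these objects depends on $M$. For the analysis, put

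$$\Psi=\min\{\lambda\sigma^2/Y,\ \sigma\sqrt{\lambda\kappa}\},$$

with $\Psi=0$ if $\lambda=0$. We restore the subscript $j$ when summing over $j$.

### B. System Design

Let $\mathbf O_m$ be an $m\times(m-1)$ matrix with orthonormal columns orthogonal to the all-ones vector $\mathbf 1$. The combiner $\mathbf A^\sharp$ has three kinds of rows, which we do not normalize.

1. **Base rows.** Each strong coordinate has $b$ outputs $x_j\mathbf 1+\mathbf O_b\boldsymbol\xi$. Here $\boldsymbol\xi$ consists of members $b+1,\dots,2b-1$ of its list.

2. **Refinement rows.** These are present if $\lambda>0$ and $\kappa<\infty$. Take an admissible pair $(n,g)$ attaining $\kappa$, and put
$$m=n/g,\qquad \eta=\min\{1,\sqrt{b\,\theta(g)/\lambda}\}.$$
Form $2g$ groups of $m$ outputs each, of the form
$$\Big(x_j+\frac{\eta}{\sqrt m}\,\xi_0\Big)\mathbf 1+\frac1g\,\mathbf O_m\boldsymbol\xi' . \tag{6}$$
Each group has its own $\xi_0$ and $\boldsymbol\xi'$. The scalars $\xi_0$ are the first $2g$ members of the list, and the vectors $\boldsymbol\xi'$ use the next $2n-2g$ members.

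3. **Direct rows.** Each remaining coordinate $x_i$ with $i\le P$ is an output by itself.

There is one row for each of $x_1,\dots,x_P$, so there are exactly $P$ rows.

The base rows reduce the error in $x_j$ by averaging. In (6), the terms $\mathbf O_m\boldsymbol\xi'$ cancel within each group. Different groups can therefore concentrate their thresholds on different parts of the range of $x_j$. This resembles a subranging converter [12], except that all parts are examined in parallel.

### C. Performance

The next two propositions bound the MSE of $\mathbf A^\sharp$ and that of every competitor in the same terms.

**Proposition 5.** *For every $M\ge2$,*

$$\mathcal D(\mathbf A^\sharp,M)\le\lambda_{\rm tail}+C\sigma^2\sum_{j_0<i\le P}\lambda_i+C\ell\sum_{j\le j_0}\Big(\frac{\lambda_j\sigma^2}{Y_j}+\sqrt P\,\Psi_j\Big).$$

*Proof:* See Appendix E.

**Proposition 6.** *Every system with $P$ ADCs of $M$ levels satisfies*

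$$e_h\ge\frac{c\,\sigma^2h^2}{P^2\ell^2}\qquad(1\le h\le P), \tag{7}$$

$$\frac{\lambda_j\sigma^2}{Y_j}+\sqrt P\,\Psi_j\le\frac{C\sqrt P\,\ell^4}{j}\,\mathcal D_0\qquad(j\le j_0). \tag{8}$$

*Proof:* See Appendix F.

*Proof of Theorem 2:* Fix $M$ and any competing system. By (7), $\sigma^2\le C\sqrt P\,\ell^2e_i$ for $j_0<i\le P$. Insert this and (8) into Proposition 5, and use $\sum_{j\le j_0}1/j\le\ell$. We obtain

$$\mathcal D(\mathbf A^\sharp,M)\le\lambda_{\rm tail}+C\sqrt P\,\ell^6\,\mathcal D_0 .$$

The theorem follows from (1). ∎

## V. Conclusion

For Gaussian linear tasks with $P$ ADCs of equal resolution, fixing the analog combiner costs a factor $P^{1/2+o(1)}$ in the worst case, when thresholds and digital processing can be retuned. The worst-case factor $P^2$ of decorrelating combiners can be reduced to this level, and no further.

The power of the logarithm remains open. We also do not know whether Theorem 2 holds with linear recovery, or what the price is when $P$ may vary with the total bit budget.

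## Appendix A: Proof of Proposition 1

Fix a quantization cell of positive probability. Its interior is

$$\Omega=\{\mathbf x:\ \delta_i(\mathbf x):=\mathbf b_i^T\mathbf x-t_i>0\ \text{ for all }i\},$$

where each ADC contributes one or two constraints with $\mathbf b_i=\pm\mathbf a_p$. On $\Omega$, put

$$\mathbf H=\sum_i\frac{\mathbf b_i\mathbf b_i^T}{\delta_i^2},\qquad\mathbf B=(\mathbf I+\mathbf H)^{-1}.$$

Then $\mathbf H\preceq2\mathbf A^T\boldsymbol\Delta^{-1}\mathbf A$. It therefore suffices to show, for every unit vector $\mathbf f$, that

$$\mathrm{Var}_\Omega(\mathbf f^T\mathbf x)\ge\tfrac14\,\mathbb E_\Omega\varphi,\qquad\varphi:=\mathbf f^T\mathbf B\mathbf f. \tag{9}$$

The subscript denotes conditioning on $\Omega$.

Let $\mathbf w$ be a smooth vector field with compact support in $\Omega$ and Jacobian $D\mathbf w$. Put $S=\mathbf x^T\mathbf w-\mathrm{div}\,\mathbf w$. Gaussian integration by parts gives

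$$\mathbb E_\Omega S=0,\qquad \mathbb E_\Omega[(\mathbf f^T\mathbf x)S]=\mathbb E_\Omega\mathbf f^T\mathbf w,\qquad \mathbb E_\Omega S^2=\mathbb E_\Omega\big[\|\mathbf w\|^2+\mathrm{Tr}\big((D\mathbf w)^2\big)\big].$$

By Cauchy–Schwarz,

$$(\mathbb E_\Omega\mathbf f^T\mathbf w)^2\le\mathrm{Var}_\Omega(\mathbf f^T\mathbf x)\ \mathbb E_\Omega S^2. \tag{10}$$

Let $\mathbf v=\mathbf B\mathbf f$, so that $\varphi=\|\mathbf v\|^2+\mathbf v^T\mathbf H\mathbf v\le1$. Differentiation gives

$$D\mathbf v=2\sum_i\frac{\mathbf b_i^T\mathbf v}{\delta_i^3}\,\mathbf B\mathbf b_i\mathbf b_i^T .$$

The matrix $\mathbf F$ with columns $\mathbf B^{1/2}\mathbf b_i/\delta_i$ satisfies $\mathbf F\mathbf F^T\preceq\mathbf I$. Hence

$$\|\mathbf B^{-1/2}(D\mathbf v)\mathbf B^{1/2}\|_F=2\,\big\|\mathbf F\,\mathrm{diag}(\mathbf b_i^T\mathbf v/\delta_i)\,\mathbf F^T\big\|_F\le2\sqrt{\mathbf v^T\mathbf H\mathbf v}.$$

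Take $\mathbf w=\chi\mathbf v$, where $0\le\chi\le1$ is smooth, has compact support in $\Omega$, and satisfies $\|\mathbf B^{1/2}\nabla\chi\|\le\epsilon$. Since $\mathrm{Tr}(\mathbf X^2)\le\|\mathbf B^{-1/2}\mathbf X\mathbf B^{1/2}\|_F^2$ for every square matrix $\mathbf X$,

$$\|\mathbf w\|^2+\mathrm{Tr}\big((D\mathbf w)^2\big)\le\|\mathbf v\|^2+\big(2\sqrt{\mathbf v^T\mathbf H\mathbf v}+\epsilon\sqrt\varphi\big)^2\le(2+\epsilon)^2\varphi. \tag{11}$$

To construct the cutoffs, let

$$\Phi=\sqrt{1+\|\mathbf x\|^2}+\sum_i\sqrt{1+\ln^2\delta_i}.$$

Its sublevel sets are compact in $\Omega$, and $\|\mathbf B^{1/2}\nabla\Phi\|\le1+2P$. Set $\chi=\zeta(\Phi/k)$, where $\zeta$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. As $k\to\infty$, we have $\chi\to1$ pointwise and $\epsilon\to0$. Now (10), (11) and dominated convergence give (9). ∎

## Appendix B: Proof of Proposition 2

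Take $N=P$. Put $\mu=\mu_k$ and $\omega=1+64\mu/\sigma^2$. Let the columns of $\boldsymbol\Theta$ be right singular vectors for the $k$ smallest singular values of $\mathbf A$. Let $\boldsymbol\Pi$ project onto the corresponding left singular vectors.

By the Woodbury identity,

$$\mathbf F:=\omega\,\boldsymbol\Theta^T(\omega\mathbf I+\mathbf A^T\boldsymbol\Delta^{-1}\mathbf A)^{-1}\boldsymbol\Theta=\mathbf I-\boldsymbol\Theta^T\mathbf A^T(\mathbf R+\omega\boldsymbol\Delta)^{-1}\mathbf A\boldsymbol\Theta .$$

We have $\mathbf R\boldsymbol\Pi\preceq\mu\boldsymbol\Pi$ and $\mathbf R(\mathbf I-\boldsymbol\Pi)\succeq\mu(\mathbf I-\boldsymbol\Pi)$. Hence (3) gives

$$k-\mathrm{Tr}\,\mathbf F=\mathrm{Tr}\,\mathbf R\boldsymbol\Pi(\mathbf R+\omega\boldsymbol\Delta)^{-1}\le\mathrm{Tr}\,\mu\boldsymbol\Pi(\mu\mathbf I+\omega\boldsymbol\Delta)^{-1}=\sum_p\Pi_{pp}\frac{\mu}{\mu+\omega d_p^2}.$$

By (2), the expectation of the right side is at most $2kM\sqrt{\mu/\omega}\le k/4$. Thus $\mathbb E\mathbf F\preceq\mathbf I$ has trace at least $3k/4$, and at least $k/2$ of its eigenvalues are at least $1/2$.

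Proposition 1 gives $\boldsymbol\Theta^T\mathbf E\boldsymbol\Theta\succeq\mathbb E\mathbf F/(8\omega)$. So the largest $\lceil k/2\rceil$ of $e_1,\dots,e_P$ are at least $1/(16\omega)$. The claim follows from the definition of $\mathcal D_0$. ∎

## Appendix C: Proof of Proposition 3

Take $N=P$ and put $k_1=W/g\ge h$. Hypothesis (b) implies

$$\mu_k\ge(k/W)^2\qquad\text{for }k>k_1. \tag{12}$$

Let the columns of $\boldsymbol\Theta$ be orthonormal eigenvectors of $\mathbf E$ for $e_1,\dots,e_h$. Put $\mathbf V=\mathbf A\boldsymbol\Theta$ and $\mathbf G=\mathbf R-\mathbf V\mathbf V^T\succeq0$. The rows of $\mathbf V$ have norm at most one. By interlacing, the $(k+h)$-th smallest eigenvalue of $\mathbf G$ is at least $\mu_k$.

Proposition 1 and two applications of the Woodbury identity give

$$h\,e_h\ge\tfrac18\,\mathbb E\,\mathrm{Tr}(\mathbf I+\mathbf J)^{-1},\qquad\mathbf J:=\mathbf V^T(\mathbf G+\boldsymbol\Delta)^{-1}\mathbf V. \tag{13}$$

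We show that, with probability at least $1/2$, half of the eigenvalues of $\mathbf J$ are at most $C\ell^2M^2W/h$.

**Step 1: Removing very small eigenvalues.** Put $\epsilon=2^{-10}$ and $t=(\epsilon\sigma/g)^2$. Let $\nu$ be the number of eigenvalues of $\mathbf G+\boldsymbol\Delta$ below $t$. Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ be the spectral projections of $\mathbf G$ and $\boldsymbol\Delta$, respectively, for the interval $[0,16t)$. By (a), $\mathrm{Tr}\,\boldsymbol\Pi_1\le gh+h\le2gh$.

A unit eigenvector $\mathbf f$ counted by $\nu$ satisfies $\|(\mathbf I-\boldsymbol\Pi_i)\mathbf f\|\le1/4$ for $i=1,2$. Hence $\|\boldsymbol\Pi_2\boldsymbol\Pi_1\mathbf f\|\ge1/2$. Summing over an orthonormal set of such vectors gives $\nu\le4\,\mathrm{Tr}(\boldsymbol\Pi_2\boldsymbol\Pi_1)$. By (2),

$$\mathbb E\nu\le4\cdot4M\sqrt t\cdot2gh=32\epsilon h .$$

Therefore $\Pr(\nu>h/4)\le1/8$. The spectral decomposition of $\mathbf G+\boldsymbol\Delta$ also shows that

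$$\mathbf J\preceq2\mathbf J'+\mathbf J'',\qquad\mathbf J':=\mathbf V^T(\mathbf G+t\mathbf I+\boldsymbol\Delta)^{-1}\mathbf V,\qquad\mathrm{rank}\,\mathbf J''\le\nu. \tag{14}$$

**Step 2: Comparison with a diagonal matrix.** Assign the labels $P,P-1,\dots,1$ to the rows in that order. At each step, choose a remaining row farthest from the span of those already chosen. Call this distance $\beta_p$.

When label $p$ is assigned, the span has dimension at most $P-p$. By Ky Fan's principle, the squared distances of the $p$ remaining rows sum to at least $\mu_1+\dots+\mu_p$. Hence $\beta_p^2\ge\mu_{\lceil p/2\rceil}/2$, and (12) gives

$$\beta_p\ge p/(3W)\qquad\text{for }p>2k_1. \tag{15}$$

Given $y_{p+1},\dots,y_P$, the input $y_p$ is Gaussian with standard deviation $\beta_p$.

We next choose deterministic weights with small leverage, following the reweighting idea of [13]. Let $\alpha=1/(2\ln8P)$. For $\mathbf U=\mathrm{diag}(u_p)$, write

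$$\phi_p=u_p\big[(\mathbf G+t\mathbf I+\mathbf U)^{-1}\big]_{pp}.$$

Maximize $\sum_pu_p$ over the nonempty compact set defined by

$$0\le u_p\le(\sigma\beta_p/16)^2,\qquad\phi_p\le\alpha\qquad\text{for all }p .$$

Raising one weight does not raise the other leverages. At a maximizer, every $p$ therefore satisfies

$$u_p=(\sigma\beta_p/16)^2\quad\text{or}\quad\phi_p=\alpha. \tag{16}$$

Let $\mathcal S=\{p:d_p^2<u_p\}$. Given $y_{p+1},\dots,y_P$, the event $p\in\mathcal S$ has probability at most $1/16$, by the conditional form of (2). Thus $\mathcal S$ can be coupled to lie inside a set that contains each index independently with probability $1/16$.

We use the following consequence of the matrix Chernoff inequality [14, Theorem 1.1]. If $\mathbf X_p$ are independent positive semidefinite $P\times P$ matrices with $\|\mathbf X_p\|\le\alpha$ and $\|\sum_p\mathbb E\mathbf X_p\|\le a\le a'$, then

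$$\Pr\Big(\Big\|\sum_p\mathbf X_p\Big\|\ge a'\Big)\le P\,(\mathrm e\,a/a')^{a'/\alpha}.$$

Let $\mathbf f_p$ be the $p$-th column of $(\mathbf G+t\mathbf I+\mathbf U)^{-1/2}\mathbf U^{1/2}$. Then $\|\mathbf f_p\|^2=\phi_p\le\alpha$ and $\sum_p\mathbf f_p\mathbf f_p^T\preceq\mathbf I$. Taking $a=1/16$ and $a'=1/2$ gives

$$\Pr\Big(\Big\|\sum_{p\in\mathcal S}\mathbf f_p\mathbf f_p^T\Big\|\ge\tfrac12\Big)\le P\,(\mathrm e/8)^{1/(2\alpha)}\le\tfrac18 .$$

Write $\mathbf U_{\mathcal S}$ for $\mathbf U$ with its entries outside $\mathcal S$ set to zero. Outside this exceptional event, $\mathbf U_{\mathcal S}\preceq(\mathbf G+t\mathbf I+\mathbf U)/2$. Since $\boldsymbol\Delta\succeq\mathbf U-\mathbf U_{\mathcal S}$, we obtain

$$\mathbf G+t\mathbf I+\boldsymbol\Delta\succeq(t\mathbf I+\mathbf U)/2 .$$

The left side also dominates $\boldsymbol\Delta$, so it dominates $(t\mathbf I+\mathbf U+\boldsymbol\Delta)/3$. With probability at least $7/8$, therefore,

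$$\mathrm{Tr}\,\mathbf J'\le3X,\qquad X:=\sum_p\frac1{t+u_p+d_p^2}. \tag{17}$$

**Step 3: Bounding $\mathbb EX$.** For $w\ge\sqrt t$, we count the indices with $u_p\le w^2$. By (15), at most $2k_1+48MWw$ of them satisfy the first alternative in (16). Let $\mathcal T$ consist of the others. By (3), interlacing and (12),

$$\alpha|\mathcal T|=\mathrm{Tr}\,\mathbf U_{\mathcal T}(\mathbf G+t\mathbf I+\mathbf U)^{-1}\le\mathrm{Tr}\,w^2(w^2\mathbf I+\mathbf G)^{-1}\le h+k_1+\frac\pi2Ww .$$

Since $h\le k_1=MW\sqrt t/\epsilon\le MWw/\epsilon$, the total count is at most $C\ell MWw$. It is also at most $P$. Hence

$$\sum_p\frac1{\sqrt{t+u_p}}=\int_{\sqrt t}^\infty\#\{p:t+u_p\le w^2\}\,\frac{dw}{w^2}\le C\ell MW\int_{\sqrt t}^{P\sqrt t}\frac{dw}w+\frac1{\sqrt t}\le C\ell^2MW .$$

By (2), $\mathbb EX\le C\ell^2M^2W$.

**Step 4: Conclusion.** Put $Z=C\ell^2M^2W/h\ge1$, with $C$ large enough. By Steps 1–3 and Markov's inequality, with probability at least $1/2$ we have both $\nu\le h/4$ and $\mathrm{Tr}(2\mathbf J')\le hZ$.

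On this event, at most $h/4$ eigenvalues of $2\mathbf J'$ exceed $4Z$. By (14), at least $h/2$ eigenvalues of $\mathbf J$ are at most $4Z$. Now (13) gives $e_h\ge1/(160Z)$. ∎

## Appendix D: Proof of Theorem 1

Let $r=\lceil P^{3/4}\rceil$ and $s_i=\sqrt{\lambda_i}\,x_i$, where

$$\lambda_1=1,\qquad\lambda_i=P^{-3}\ \ (2\le i\le P-r),\qquad\lambda_i=P^{-5}\ \ (P-r<i\le P).$$

For $M=2$, stagger all ADCs on $x_1$ and estimate the other coordinates by zero. This gives

$$\mathcal D^*(2)\le\rho_{P+1}+P^{-2}\le CP^{-2}.$$

For $M=P$, stagger $r+1$ ADCs on $x_1$ and quantize each of $x_2,\dots,x_{P-r}$ directly. This gives

$$\mathcal D^*(P)\le\rho_{(r+1)(P-1)+1}+P^{-2}\rho_P+rP^{-5}\le CP^{-7/2}.$$

In both receivers, the estimate of $x_1$ is a sum of step functions, one for each ADC. Recovery is thus linear for suitable output levels.

Consider any combiner $\mathbf A$. If $\mathcal D(\mathbf A,P)>\sqrt P\,\mathcal D^*(P)$, there is nothing to prove. Otherwise $\mathcal D(\mathbf A,P)\le CP^{-3}$. For $4r\le k\le P$, we have $\tau_{\lceil k/2\rceil}\ge kP^{-3}/4$. Proposition 2 with $\sigma=1/P$ then gives

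$$\min\{1,P^{-2}/\mu_k\}\le C/k .$$

For large $P$, the right side is less than one, so

$$\mu_k\ge c\,k/P^2\qquad(4r\le k\le P).$$

Now apply Proposition 3 with $M=2$, $h=1$ and $g=4r$. Hypothesis (a) holds because $\mu_{4r}\ge cP^{-5/4}>g^{-2}$. Hypothesis (b) holds with $W=CP^{3/2}$: for $k\le4r$ we have $kg\le16r^2$, and for $k>4r$ we have $k\mu_k^{-1/2}\le CP\sqrt k$.

Thus $e_1\ge cP^{-3/2}\ell^{-2}$ for all one-bit thresholds. By (1), $\mathcal D(\mathbf A,2)\ge c\sqrt P\,\ell^{-2}\,\mathcal D^*(2)$. ∎

## Appendix E: Proof of Proposition 5

We draw thresholds at random, independently across ADCs, and let the decoder know them. Some fixed choice does at least as well as the average, so the final system needs no dither.

**An unbiased quantizer.** For $k\ge1$ and $U$ uniform on $(0,1)$, take the $k$ thresholds

$$t_i=\tan\Big(\pi\Big(\frac{i+U}k-\frac12\Big)\Big),\qquad0\le i<k,$$

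and define

$$Q(y)=\frac\pi k\sum_i(1+t_i^2)\big(\mathbb 1\{0<t_i\le y\}-\mathbb 1\{y<t_i\le0\}\big).$$

A change of variables gives $\mathbb E_UQ(y)=y$. Up to sign, $Q(y)$ is a Riemann sum of mesh $1/k$ for a nonnegative monotone function bounded by $\pi(1+y^2)$. Hence

$$|Q(y)-y|\le\pi(1+y^2)/k. \tag{18}$$

All outputs of $\mathbf A^\sharp$ have variance at most $3$. If $k\ge M/4$, their quantization errors therefore have second moment at most $C\sigma^2$. Given $\mathbf x$, these errors are independent and have mean zero.

**Direct and base rows.** A direct row has error $\rho_M\le C\sigma^2$. On the base rows, use $Q$ with $k=M-1$. Multiplying the quantized outputs by $\mathbf O_b^T$ recovers each entry of $\boldsymbol\xi$ with error at most $C\sigma^2$. Their average $\tilde x$ satisfies

$$\lambda\,\mathbb E(\tilde x-x_j)^2\le C\lambda\sigma^2/b\le C\sqrt P\,\lambda\sigma^2/Y, \tag{19}$$

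by (4). This suffices if there are no refinement rows. Assume from now on that they are present. Since $n\le b\le P$,

$$\sigma\sqrt{\lambda\theta(g)/b}=\frac n{\sqrt b}\,\sigma\sqrt{\lambda\kappa}\le\sqrt P\,\sigma\sqrt{\lambda\kappa}. \tag{20}$$

**Weak coordinates in the refinement rows.** Each refinement ADC devotes $\lfloor(M-1)/2\rfloor$ thresholds to $Q$. It reserves the other $\lfloor M/2\rfloor$ for estimating $x_j$.

If $M=2$, estimate these weak coordinates by zero. The cost is $4\sigma^2$ times their total weight.

If $M\ge3$, multiply the quantized outputs of a group by $g\mathbf O_m^T$. This recovers each entry of $\boldsymbol\xi'$ with error at most $C\sigma^2g^2$. Such entries exist only when $g<n$. By admissibility, their total cost is at most $C\sigma^2g^2\theta(n)\le C\lambda\sigma^2/Y$.

To estimate $\xi_0$ when $\eta>0$, subtract $\tilde x$ from the group average and multiply by $\sqrt m/\eta$. Since $m\le b$, the error is at most $C\sigma^2/\eta^2$. Estimating by zero has error one. The better choice costs, in total, at most

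$$C\theta(g)\min\{1,\sigma^2/\eta^2\}\le C\sigma^2\theta(g)+C\min\{\theta(g),\lambda\sigma^2/b\}\le C\sigma^2\theta(g)+C\sqrt P\,\Psi .$$

The last step uses (4), (20) and the fact that a minimum is at most the geometric mean.

**The strong coordinate when $\eta>\sigma$.** Here $\sigma\le\sqrt{b\theta(g)/\lambda}$, so $\lambda\sigma^2/b\le\sigma\sqrt{\lambda\theta(g)/b}$. By (19) and (20), the estimate $\tilde x$ costs at most $C\sqrt P\,\Psi$.

**The strong coordinate when $\eta\le\sigma$.** Let $g'$ be the largest power of two not exceeding $\min\{g,\sigma/\eta\}$. Put $T=10\sqrt\ell$ and $w=2T/g'$.

Let $\mathcal G$ be the event that $x_j$, all $\xi_0$, and all entries of $\mathbf O_m\boldsymbol\xi'$ and $\mathbf O_b\boldsymbol\xi$ belonging to this coordinate have magnitude at most $T$. A union bound gives $\Pr(\mathcal G^c)\le P^{-40}$. On $\mathcal G$, every refinement input is within $T(\eta+1/g)\le w$ of $x_j$.

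We use the first $g$ groups to locate $x_j$. For $0\le k<g'$, give one ADC from these groups the threshold $v_k=-T+kw$, using a different ADC for each $k$. Let $\hat k$ be the largest $k$ whose input exceeds $v_k$, or zero if there is none. On $\mathcal G$, we have $v_{\hat k}\le x_j+w$ and $v_{\hat k}+w\ge x_j-w$. Thus $|v_{\hat k}-x_j|\le2w$.

Split the last $g$ groups into $g'$ teams of $g/g'$ whole groups. Each ADC in team $k$ places its reserved thresholds in $[v_k-3w,v_k+3w]$, with a uniformly random offset and spacing

$$\delta=6w/\lfloor M/2\rfloor\le36\,T\sigma/g' .$$

For an input in this interval, $v_k-3w$ plus $\delta$ times the number of these thresholds below the input is an unbiased estimate, with error at most $\delta$. On $\mathcal G$, all inputs of team $\hat k$ lie in their interval. Let $\check x$ be the average of that team's $n/g'$ estimates.

The terms $\mathbf O_m\boldsymbol\xi'$ cancel in this average. The index $\hat k$ is independent of the variables $\xi_0$ in the last $g$ groups, and of the random offsets. Since $\eta\le\sigma/g'$,

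$$\mathbb E\big[(\check x-x_j)^2\mathbb 1_{\mathcal G}\big]\le(\eta^2+\delta^2)\frac{g'}n\le\frac{C\ell\sigma^2}{ng'} .$$

To control the error outside $\mathcal G$, output $\check x$ if $|\check x-\tilde x|\le\sigma P$, and output $\tilde x$ otherwise. On $\mathcal G$, both estimates are within $C\ell\sigma$ of $x_j$, so the output is $\check x$.

The final error is always at most $\sigma P+|\tilde x-x_j|$. By (18), this has $L^4$ norm at most $C\sigma P$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\sigma^2P^{-18}\le C\sigma^2/(ng')$.

Finally, $1/g'\le1/g+2\eta/\sigma$. The weighted error is therefore at most

$$C\ell\Big(\frac{\lambda\sigma^2}{ng}+\frac{\lambda\sigma\eta}n\Big)\le C\ell\Big(\frac{\lambda\sigma^2}Y+\sqrt P\,\sigma\sqrt{\lambda\kappa}\Big).$$

The better of this estimate and $\tilde x$ costs at most $C\ell(\lambda\sigma^2/Y+\sqrt P\,\Psi)$.

Sum these costs over all coordinates, and estimate $x_i$ by zero for $i>P$. This proves the proposition. ∎

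## Appendix F: Proof of Proposition 6

Fix $h$. Let $g_0\ge1$ be the smallest power of two satisfying hypothesis (a) of Proposition 3. Then $g_0\le2P/h$. Define

$$W=\max\Big\{P,\ \max_k\,k\min\{g_0,\mu_k^{-1/2}\}\Big\}.$$

If $g_0>1$, minimality shows that $k_0:=g_0h/2$ satisfies

$$\mu_{k_0}<4\sigma^2/g_0^2\le\min\{\sigma^2,g_0^{-2}\}. \tag{21}$$

In that case $W\ge k_0g_0\ge g_0h$. If $g_0=1$, then $W\ge P\ge h$. So Proposition 3 applies in both cases. Since $W\le Pg_0\le2P^2/h$, it gives (7).

Now fix $j\le j_0$ with $\lambda=\lambda_j>0$, and take $h=\lceil j/2\rceil$. The terms $h,\dots,j$ of $\mathcal D_0$ give

$$\frac{\mathcal D_0}j\ge\frac{\lambda e_h}2\ge\frac{c\,j\lambda\sigma^2}{W\ell^2}. \tag{22}$$

Together with $W\le2P^2/h$ and (4), this yields $\lambda\sigma^2/Y\le C\sqrt P\,\ell^4\mathcal D_0/j$. It remains to prove

$$\mathcal D_0/j\ge c\,\ell^{-4}\Psi. \tag{23}$$

If $W\le P^{3/2}$, this follows from (4) and (22).

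Otherwise, $W=k\gamma$ for some $k\le P$, where $\gamma=\min\{g_0,\mu_k^{-1/2}\}>\sqrt P$. In particular $g_0>1$, and

$$k\ge W/g_0\ge k_0\ge\gamma h/2 .$$

Let $n$ and $g$ be the largest powers of two not exceeding $k/(8q)$ and $\gamma h/(16q)$, respectively. The second quantity is at least $\sqrt P/(64\ell)\ge1$, and the first is at least the second. Thus

$$g\le n\le b/2,\qquad g\le\gamma,\qquad ng\ge\frac{k\gamma h}{512q^2}\ge\frac{Wj}{1024q^2}\ge Y. \tag{24}$$

We obtain three lower bounds.

- By (24), $W\le Cj\ell^2ng$. So (22) gives $\mathcal D_0/j\ge c\lambda\sigma^2/(\ell^4ng)$.
- We have $4gq\le k_0/2$. So Proposition 2 at $k_0$, with (21) and (5), gives $\mathcal D_0\ge cq\,\theta(g)$.
- We have $4nq\le k/2$ and $\mu_k\le\gamma^{-2}\le g^{-2}$. So Proposition 2 at $k$, with (5), gives $\mathcal D_0\ge cq\,\theta(n)\min\{1,\sigma^2g^2\}$.

Since $q\ge j$, these combine to

$$\frac{\mathcal D_0}j\ge\frac c{\ell^4}\Big[\frac{\lambda\sigma^2}{ng}+\theta(g)+\theta(n)\min\{1,\sigma^2g^2\}\Big].$$

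There are three cases.

1. If $\sigma g\ge1$, the bracket is at least $\lambda\sigma^2/n^2+\theta(n)$. The pair $(n,n)$ is admissible by (24), so this is at least $\sigma\sqrt{\lambda\kappa}$.
2. If $\sigma g<1$ and $\theta(n)g^2>\lambda/Y$, the bracket is at least $\lambda\sigma^2/Y$.
3. In the remaining case, $(n,g)$ is admissible. The bracket is at least $\lambda\sigma^2/n^2+\theta(g)\ge\sigma\sqrt{\lambda\kappa}$.

In each case, the bracket is at least $\Psi$. This proves (23), and hence (8). ∎

## References

[1] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, no. 20, pp. 5223–5238, 2019.

[2] J. Choi, B. L. Evans, and A. Gatherer, "Resolution-adaptive hybrid MIMO architectures for millimeter wave communications," arXiv:1704.03137, 2017.

[3] N. I. Bernardo, J. Zhu, Y. C. Eldar, and J. Evans, "Design and analysis of hardware-limited non-uniform task-based quantizers," *IEEE Trans. Signal Process.*, vol. 71, pp. 1551–1562, 2023; arXiv:2208.07525.

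[4] V. K. Goyal, J. Zhuang, and M. Vetterli, "Transform coding with backward adaptive updates," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[5] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," arXiv:2212.13468, 2022.

[6] J. Chataignon and S. Rini, "Comparison-limited vector quantization," arXiv:2105.14464, 2021.

[7] M. Temprana Alonso, F. Shirani, N. I. Bernardo, and Y. C. Eldar, "Non-linear analog processing gains in task-based quantization," arXiv:2402.01525, 2024.

[8] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[9] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, pp. 2325–2383, 1998.

[10] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

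[11] A. Laddha, Y. T. Lee, and S. Vempala, "Strong self-concordance and sampling," in *Proc. STOC*, 2020.

[12] B. Razavi, *Principles of Data Conversion System Design*. IEEE Press, 1995.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012; arXiv:1004.4389.
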